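\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cH}{\mathbb{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{\bf A Short Proof of Double Robustness for Conditional Independence Testing with Generative Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the conditional independence test of Zhang, Huang, Yang and Shao (2024), which estimates two conditional mean embeddings by sampling from generative neural networks. Their main theorem bounds the difference between the cross-fitted statistic and its oracle version, and derives a weighted chi-square null limit under a condition on the product of the two generator errors. We give a short proof of this theorem, with the same rate and under the same assumptions, which allow unbounded kernels. The proof applies one elementary inequality twice, first to remove the generator and Monte Carlo errors together, and then to reduce the oracle statistic to finite dimensions. It needs no U-statistic theory and no central limit theorem in Hilbert space. The same argument yields a finite-sample error bound and the consistency of the wild bootstrap.
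\end{abstract}

\noindent{\it Keywords:} Conditional Independence Test; Cross-Fitting; Double Robustness; Generative Models; Kernel Method; Wild Bootstrap.

\section{Introduction}

Many questions in causal inference, graphical modeling and variable selection are questions about conditional independence (CI). Given random vectors $X\in\R^{d_X}$, $Y\in\R^{d_Y}$ and $Z\in\R^{d_Z}$, the hypothesis of interest is $H_0:X\indep Y\,|\,Z$. When $Z$ is continuous, a test that is valid for every null distribution has only trivial power \citep{shah2020}. Useful guarantees therefore assume that some features of the conditional distributions $P_{X|Z}$ and $P_{Y|Z}$ can be learned. Flexible learners converge slowly, so it matters how their errors enter the test statistic.

For a kernel statistic computed from generative neural networks, \citet[Theorem~1]{zhang2024} showed that errors of orders $n^{-\alpha_1}$ and $n^{-\alpha_2}$ leave the null limit unchanged whenever $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2>1/2$. This double robustness theorem is the subject of the present paper.

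\subsection{Related literature}

A product condition on two regression errors underlies the generalised covariance measure of \citet{shah2020}. They expand a product of estimated residuals into an oracle term, two cross terms and a product of errors. \citet{lundborg2022} extended this analysis to Hilbert-valued residuals, and \citet{bergen2026} applied it to kernel features. \citet{shi2021} obtained double robustness with two conditional generators. Conditioning on the training folds, and then controlling a plug-in average through its mean and second moment, is standard in double machine learning \citep{chernozhukov2018}. We use that device as well.

Another line of work, going back to \citet{daudin1980} and \citet{zhang2011}, measures conditional dependence through covariances of residualized functions. For the resulting kernel statistics, \citet{pogodin2024} compare plug-in and oracle versions through Hilbert-space norms. \citet{he2025} compute the mean and variance of the U-statistic under regression errors, and observe that only the product of the errors survives in the null mean. The residual tensor that we work with appears explicitly in \citet{miyazaki2025} and \citet{xie2026}. Those two papers assume bounded kernels and study different statistics, a spectrally truncated V-statistic and a self-normalized projection respectively.

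For the statistic considered here, \citet[Section~2.3.2]{zhang2024} split the plug-in error into three double sums and assess each as a U-statistic. They identify the oracle limit as that of a degenerate U-statistic. Their framework has since been adapted to conditional mean independence \citep{zhang2025}, random objects \citep{zhang2026} and time series \citep{xie2026}. The last of these separates the Monte Carlo error from the generator error through an intermediate statistic built from the true generators. We did not have access to the full supplementary proofs of these four papers, so our comparison is with the arguments as outlined in their main texts.

\subsection{Our contributions}

We prove Theorem~1 of \citet{zhang2024} in full, without using any lemma from the papers above. The theorem is theirs, and the tensor representation and the product form of the bias are known. Our contribution is to arrange the proof around a single perturbation inequality, Lemma~\ref{lem:perturb}, which follows from Cauchy--Schwarz. This removes three pieces of work.

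First, no variance of a double sum is computed. The inequality involves only the mean and second moment of the error in \emph{one} observation, and that error has two terms. Second, there is no separate Monte Carlo analysis and no intermediate statistic. The simulation noise does not change the mean of the error, and contributes $O(1/M)$ to its second moment, where $M$ is the number of synthetic draws. Third, no limit theorem for degenerate U-statistics or Hilbert-valued sums is invoked, because the same inequality controls spectral truncation.

Beyond elementary probability, we use only the multivariate central limit theorem, the law of large numbers and the singular value decomposition of a Hilbert--Schmidt operator.

\subsection{Organization and notations}

Section~\ref{sec:stat} writes the test statistic as a quadratic form and states the perturbation inequality. Section~\ref{sec:theory} states the assumption, the main theorem and its bootstrap counterpart. Section~\ref{sec:conclusion} concludes, and the Appendix contains all proofs.

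We write $[n]=\{1,\dots,n\}$. For $S\in\{X,Y,Z\}$, let $\cK_S$ be a Borel measurable positive definite kernel on $\R^{d_S}$ with reproducing kernel Hilbert space (RKHS) $\cH_S$. Put $\phi_S(s)=\cK_S(s,\cdot)$ and $k_S(s)=\cK_S(s,s)=\|\phi_S(s)\|^2$. The tensor product $\cH_0=\cH_X\otimes\cH_Y\otimes\cH_Z$ has inner product
\[
\li a\otimes b\otimes c,\,a'\otimes b'\otimes c'\ri=\li a,a'\ri\li b,b'\ri\li c,c'\ri .
\]
We take the RKHSs to be separable, as they are for all continuous kernels. Remark~\ref{rmk:sep} shows that this is only a convenience. In products of nonnegative quantities, $0\cdot\infty=0$.

\section{CI Testing as a Quadratic Form in Residuals}\label{sec:stat}

In this section, we recall the statistic of \citet{zhang2024} in tensor notation and then state the inequality on which our analysis rests.

\subsection{Sample and oracle test statistics}

Let $W_i=(X_i,Y_i,Z_i)$, $i\in[n]$, be i.i.d.\ copies of $W=(X,Y,Z)\sim P_{XYZ}$. For a fixed $J\ge2$, split $[n]$ into folds $\cJ^{(1)},\dots,\cJ^{(J)}$ of size $N=n/J\ge2$. The conditional generators $\wh\bG_X^{(j)}$ and $\wh\bG_Y^{(j)}$ are trained on the data outside fold $j$. Let $\cF_j$ be the $\sigma$-field generated by those data and any randomness used in that training. For $i\in\cJ^{(j)}$ and $m\in[M]$, set
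\[
\wh X_i^{(m)}=\wh\bG_X^{(j)}(\eta_i^m,Z_i),\qquad \wh Y_i^{(m)}=\wh\bG_Y^{(j)}(\kappa_i^m,Z_i).
\]
The latent vectors $\eta_i^m,\kappa_i^m$ are standard normal, mutually independent and independent of the data. The observations and latent vectors of fold $j$ are jointly independent of $\cF_j$.

Let $g_X(Z)=\E[\phi_X(X)\,|\,Z]$ and $g_Y(Z)=\E[\phi_Y(Y)\,|\,Z]$ be the conditional mean embeddings. The true and estimated residuals are
\begin{align*}
a_i&=\phi_X(X_i)-g_X(Z_i), & \wh a_i&=\phi_X(X_i)-\frac1M\sum_{m=1}^M\phi_X(\wh X_i^{(m)}),\\
b_i&=\phi_Y(Y_i)-g_Y(Z_i), & \wh b_i&=\phi_Y(Y_i)-\frac1M\sum_{m=1}^M\phi_Y(\wh Y_i^{(m)}).
\end{align*}
By the reproducing property, the quantities $\wh U(X_k,X_\ell)$ and $\wh V(Y_k,Y_\ell)$ of \citet{zhang2024} equal $\li\wh a_k,\wh a_\ell\ri$ and $\li\wh b_k,\wh b_\ell\ri$. Likewise $U(X_k,X_\ell)=\li a_k,a_\ell\ri$ and $V(Y_k,Y_\ell)=\li b_k,b_\ell\ri$. Their test statistic is
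\[
\wh T_J=\frac1J\sum_{j=1}^J\frac1{N(N-1)}\sum_{\substack{k,\ell\in\cJ^{(j)}\\k\ne\ell}}\wh U(X_k,X_\ell)\,\wh V(Y_k,Y_\ell)\,\cK_Z(Z_k,Z_\ell),
\]
and the oracle statistic $T_J$ has $U,V$ in place of $\wh U,\wh V$.

\subsection{A perturbation inequality}

For a sequence $p=(p_1,\dots,p_N)$ in a Hilbert space, define
\[
Q(p)=\frac1{N-1}\sum_{k\ne\ell}\li p_k,p_\ell\ri ,
\]
and write $Q_j$ for this form taken over the indices in $\cJ^{(j)}$. With
\[
c_i=\phi_Z(Z_i),\qquad \xi_i=\xi(W_i)=a_i\otimes b_i\otimes c_i,\qquad \wh\xi_i=\wh a_i\otimes\wh b_i\otimes c_i,
\]
the two statistics become
\begin{equation}\label{eq:rep}
n\wh T_J=\sum_{j=1}^JQ_j(\wh\xi),\qquad nT_J=\sum_{j=1}^JQ_j(\xi).
\end{equation}
We measure the size of an i.i.d.\ sequence $p$ by
\[
\rho(p)=\big(\E\|p_1\|^2\big)^{1/2}+\sqrt N\,\|\E p_1\|.
\]
The following lemma is proved in Appendix~\ref{app:perturb}.

\begin{lemma}\label{lem:perturb}
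Let $(p_k,q_k)$, $k\in[N]$, be i.i.d.\ pairs of square-integrable random elements of a separable Hilbert space, with $N\ge2$. Then
\[
\E\big|Q(p+q)-Q(p)\big|\le4\rho(q)\big\{\rho(q)+2\rho(p)\big\}.
\]
\end{lemma}

The dependence within a pair is arbitrary. When $\rho(p)$ is bounded, a perturbation is therefore negligible if its second moment is $o(1)$ and its mean is $o(N^{-1/2})$. For $q=\wh\xi-\xi$, the mean involves only the product of the two generator errors, which explains the double robustness.

\section{Theoretical Properties}\label{sec:theory}

In this section, we bound the two moments of $\wh\xi_i-\xi_i$ required by Lemma~\ref{lem:perturb}, and state the resulting limit theorems.

\subsection{Double robustness and limiting distribution under $H_0$}

For $i\in\cJ^{(j)}$, write $\E_i=\E[\,\cdot\,|\,\cF_j,Z_i]$. The embedding errors of the trained generators are
\[
\Delta_{X,i}=g_X(Z_i)-\E_i\,\phi_X(\wh X_i^{(1)}),\qquad \Delta_{Y,i}=g_Y(Z_i)-\E_i\,\phi_Y(\wh Y_i^{(1)}).
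\]
As in \citet{zhang2024}, these conditional mean embeddings are taken to exist. Let $\wt X_i^{(1)}$ and $\wt Y_i^{(1)}$ be the analogues of $\wh X_i^{(1)}$ and $\wh Y_i^{(1)}$ obtained from exact generators of $P_{X|Z}$ and $P_{Y|Z}$. Define
\begin{align*}
\eps_X^2&=\max\E\Big[\|\Delta_{X,i}\|^2\big\{\sqrt{k_Z(Z_i)}+k_Y(Y_i^\circ)\,k_Z(Z_i)\big\}\Big],\\
\eps_Y^2&=\max\E\Big[\|\Delta_{Y,i}\|^2\big\{\sqrt{k_Z(Z_i)}+k_X(X_i^\circ)\,k_Z(Z_i)\big\}\Big].
\end{align*}
Here and below, the maximum is over $i\in[n]$, $X_i^\circ\in\{X_i,\wt X_i^{(1)},\wh X_i^{(1)}\}$ and $Y_i^\circ\in\{Y_i,\wt Y_i^{(1)},\wh Y_i^{(1)}\}$. The expectations depend on $i$ only through its fold. In this notation, Assumption~2 of \citet{zhang2024} reads as follows.

\begin{assumption}\label{assump}
As $n\to\infty$ we have $M\to\infty$, and there are constants $C_0,\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2>1/2$ such that
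\begin{enumerate}
\item[(a)] $\max\E\big[k_X(X_i^\circ)\,k_Y(Y_i^\circ)\,k_Z(Z_i)\big]<C_0$;
\item[(b)] $\eps_X=O(n^{-\alpha_1})$ and $\eps_Y=O(n^{-\alpha_2})$.
\end{enumerate}
\end{assumption}

\begin{remark}
The notation of \citet{zhang2024} displays only $Z_i$ in the inner conditional expectations. The trained generators must be held fixed there, which we make explicit through $\cF_j$. Averaging over the training data inside the norm would make the theorem false. For example, let $Z$ be constant and let $X,Y$ be independent uniform signs, with linear kernels $\cK_X,\cK_Y$ and $\cK_Z\equiv1$. Let the generators return the signs $s_X,s_Y$ of the respective training means, with ties broken by the first training observation. The averaged errors vanish by symmetry. However, $\wh\xi_i=(X_i-s_X)(Y_i-s_Y)$ has mean $s_Xs_Y=\pm1$ given $\cF_j$, so $\wh T_J\to1$ in probability.
\end{remark}

The next lemma, proved in Appendix~\ref{app:moments}, contains all that we need about the generators. It does not require $H_0$.

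\begin{lemma}\label{lem:moments}
Suppose Assumption~\ref{assump}(a) holds and $\eps_X,\eps_Y<\infty$. For $i\in\cJ^{(j)}$, the error $\delta_i=\wh\xi_i-\xi_i$ satisfies
\[
\big(\E\|\delta_i\|^2\big)^{1/2}\le2\eps_X+\eps_Y+3\sqrt{C_0/M}
\qquad\text{and}\qquad
\E\big\|\E[\delta_i\,|\,\cF_j]\big\|\le\eps_X\eps_Y .
\]
\end{lemma}

We can now state the main theorem, whose proof is in Appendix~\ref{app:main}. Let
\[
h(W_1,W_2)=U(X_1,X_2)\,V(Y_1,Y_2)\,\cK_Z(Z_1,Z_2)=\li\xi_1,\xi_2\ri .
\]

\begin{theorem}[\citealp{zhang2024}, Theorem~1]\label{thm:main}
Suppose $H_0$ and Assumption~\ref{assump} hold. Then, as $n\to\infty$,
\begin{equation}\label{eq:rate}
\wh T_J-T_J=O_p\Big(n^{-1}\big[M^{-1/2}+n^{-\alpha_1}+n^{-\alpha_2}\big]+n^{-1/2-(\alpha_1+\alpha_2)}\Big).
\end{equation}
The integral operator with kernel $h$ on $L_2(P_{XYZ})$ is compact and self-adjoint, and has an orthonormal basis of eigenfunctions. If $\{\lambda_s\}$ are its eigenvalues, then
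\[
n\wh T_J\stackrel{D}{\to}T^\dagger=\sum_{j=1}^JT_j^\dagger ,
\]
where $T_1^\dagger,\dots,T_J^\dagger$ are independent copies of $\sum_s\lambda_s(\chi_s^2-1)$, and the $\chi_s^2$ are independent chi-square variables with one degree of freedom.
\end{theorem}

\begin{remark}
The proof gives an explicit bound. Put
\begin{equation}\label{eq:rn}
r_n=2\eps_X+\eps_Y+3\sqrt{C_0/M}+\sqrt N\,\eps_X\eps_Y .
\end{equation}
Under $H_0$ and the conditions of Lemma~\ref{lem:moments}, for every $N\ge2$ and $M\ge1$,
\begin{equation}\label{eq:finite}
\E\big|n(\wh T_J-T_J)\big|^{1/2}\le2J\big\{r_n\big(r_n+2\sqrt{C_0}\big)\big\}^{1/2}.
\end{equation}
The null limit therefore needs only $r_n\to0$, with no polynomial rates. The parts of Assumption~\ref{assump} involving $\wt X_i^{(1)}$ and $\wt Y_i^{(1)}$ are never used.
\end{remark}

\subsection{Bootstrap consistency under $H_0$}

Let $\cD$ be the $\sigma$-field generated by the data, the latent vectors and the training randomness. Let $e_1,\dots,e_n$ be i.i.d.\ standard normal variables independent of $\cD$. The wild bootstrap statistic $\wh T_J^{e}$ is obtained by multiplying the $(k,\ell)$ summand of $\wh T_J$ by $e_ke_\ell$. Inserting these multipliers into our argument also recovers the following result, as shown in Appendix~\ref{app:boot}.

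\begin{theorem}[\citealp{zhang2024}, Theorem~2]\label{thm:boot}
Suppose $H_0$ and Assumption~\ref{assump} hold. Then every subsequence has a further subsequence along which, almost surely, the conditional law of $n\wh T_J^{e}$ given $\cD$ converges weakly to the law of $T^\dagger$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

In this paper, we derived the null theory of the generator-based CI test from one inequality for quadratic forms and two moment bounds for a single observation. Generator error, Monte Carlo error and spectral truncation are all handled as perturbations of the same residual tensor.

We close with two possible extensions. Neither lemma uses $H_0$, so the argument for \eqref{eq:finite} also applies under alternatives, with $\rho(\xi)$ in place of $\sqrt{C_0}$. This offers a starting point for the local power results of \citet[Theorems~3 and~4]{zhang2024}, which we have not reproved. In addition, Lemma~\ref{lem:perturb} uses independence only to bound the second moment of a sum. A version for weakly dependent data may therefore be useful in time series problems.

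\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:perturb}}\label{app:perturb}

Put $t=2p+q$, so that $\rho(t)\le\rho(q)+2\rho(p)$. By symmetry of the inner product,
\[
(N-1)\{Q(p+q)-Q(p)\}=\sum_{k\ne\ell}\li q_k,t_\ell\ri=\Big\li\sum_kq_k,\sum_kt_k\Big\ri-\sum_k\li q_k,t_k\ri .
\]
Independence gives
\[
\E\Big\|\sum_kq_k\Big\|^2=N\,\E\|q_1\|^2+N(N-1)\|\E q_1\|^2\le N\rho(q)^2,
\]
and the same holds for $t$. By Cauchy--Schwarz, each of the two terms on the right of the first display has expected absolute value at most $N\rho(q)\rho(t)$. The lemma follows because $2N/(N-1)\le4$. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

We drop the index $i$, except in $\E_i$. Put $u_X=\wh a-a$ and $u_Y=\wh b-b$. Then
\begin{equation}\label{eq:two}
\delta=u_X\otimes\wh b\otimes c+a\otimes u_Y\otimes c .
\end{equation}
Given $(\cF_j,Z)$, the vector $c$ is fixed, and the three blocks $(X,Y)$, $(\wh X^{(m)})_m$ and $(\wh Y^{(m)})_m$ are independent. The variables $a$, $u_X$ and $u_Y$ are functions of the first, second and third block respectively, and $\wh b$ is a function of the first and third. Hence the factors in each term of \eqref{eq:two} are conditionally independent.

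The variable $u_X=M^{-1}\sum_m\{g_X(Z)-\phi_X(\wh X^{(m)})\}$ is an average of conditionally i.i.d.\ terms with mean $\Delta_X$. Bounding variances by second moments, we get
\[
\E_i\|u_X\|^2\le\|\Delta_X\|^2+M^{-1}\E_i\,k_X(\wh X^{(1)}),\qquad \E_i\|a\|^2\le\E_i\,k_X(X),
\]
and the analogous bound for $u_Y$. Convexity of the squared norm gives $\E_i\|\wh b\|^2\le2\,\E_i\{k_Y(Y)+k_Y(\wh Y^{(1)})\}$. Multiplying these bounds and using the independence of the blocks,
\begin{align*}
\E\|u_X\otimes\wh b\otimes c\|^2&\le2\,\E\Big[\big\{\|\Delta_X\|^2+M^{-1}k_X(\wh X^{(1)})\big\}\big\{k_Y(Y)+k_Y(\wh Y^{(1)})\big\}k_Z(Z)\Big]\\
&\le4(\eps_X^2+C_0/M),\\
\E\|a\otimes u_Y\otimes c\|^2&\le\E\Big[k_X(X)\big\{\|\Delta_Y\|^2+M^{-1}k_Y(\wh Y^{(1)})\big\}k_Z(Z)\Big]\le\eps_Y^2+C_0/M .
\end{align*}
The first claim follows from \eqref{eq:two} and the triangle inequality.

Next, $\E_i\,u_X=\Delta_X$, $\E_i\,\wh b=\Delta_Y$ and $\E_i\,a=0$, so \eqref{eq:two} gives $\E_i\,\delta=\Delta_X\otimes\Delta_Y\otimes c$. By Jensen's inequality and Cauchy--Schwarz,
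\[
\E\big\|\E[\delta\,|\,\cF_j]\big\|\le\E\|\E_i\,\delta\|=\E\Big[\|\Delta_X\|\,k_Z(Z)^{1/4}\cdot\|\Delta_Y\|\,k_Z(Z)^{1/4}\Big]\le\eps_X\eps_Y ,
\]
which is the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Under $H_0$, the residuals $a_i$ and $b_i$ are independent and centered given $Z_i$. Therefore
\[
\sigma^2:=\E\|\xi_i\|^2\le\E[k_X(X)\,k_Y(Y)\,k_Z(Z)]\le C_0,\qquad\E\xi_i=0,\qquad\rho(\xi)=\sigma .
\]

\noindent{\bf Step 1: the plug-in error.}
Given $\cF_j$, the pairs $(\xi_i,\delta_i)$, $i\in\cJ^{(j)}$, are i.i.d., and $\xi_i$ has its unconditional law. Let $R_j$ be $\rho(\delta)$ computed under this conditional law. By Lemma~\ref{lem:moments} and Jensen's inequality, $\E R_j\le r_n$, with $r_n$ as in \eqref{eq:rn}. In particular, $R_j$ is almost surely finite. Lemma~\ref{lem:perturb}, applied conditionally with $p=\xi$ and $q=\delta$, gives
\[
\E\big[\,|Q_j(\wh\xi)-Q_j(\xi)|\;\big|\;\cF_j\big]\le4R_j(R_j+2\sigma).
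\]
We take square roots so that only the first moment of $R_j$ is needed. By the conditional Jensen inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:plug}
\E|Q_j(\wh\xi)-Q_j(\xi)|^{1/2}\le2\,\E\big[R_j^{1/2}(R_j+2\sigma)^{1/2}\big]\le2\{r_n(r_n+2\sigma)\}^{1/2}.
\end{equation}
Summing over $j$, and using \eqref{eq:rep} and the subadditivity of the square root, we obtain \eqref{eq:finite}. This needs no independence between folds. Under Assumption~\ref{assump},
\[
r_n=O\big(M^{-1/2}+n^{-\alpha_1}+n^{-\alpha_2}+n^{1/2-(\alpha_1+\alpha_2)}\big)=o(1).
\]
Markov's inequality now gives $n(\wh T_J-T_J)=O_p(r_n)$, which is \eqref{eq:rate}.

\medskip
\noindent{\bf Step 2: the oracle limit.}
We use the classical idea of spectral truncation \citep[Section~5.5.2]{serfling1980}, with Lemma~\ref{lem:perturb} controlling the remainder. Define $A:\cH_0\to L_2(P_{XYZ})$ by $Av=\li v,\xi(\cdot)\ri$. By Parseval's identity, $A$ is Hilbert--Schmidt with squared norm $\sigma^2$. Its adjoint is $A^*f=\E[f(W)\xi(W)]$. Thus the integral operator with kernel $h$ is $AA^*$, which is compact and self-adjoint.

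The singular value decomposition provides a finite or countable orthonormal basis $\{v_s\}$ of $(\ker A)^\perp$, an orthonormal basis $\{f_s\}$ of $(\ker A^*)^\perp$, and numbers $\lambda_s>0$ such that
\[
Av_s=\sqrt{\lambda_s}\,f_s,\qquad AA^*f_s=\lambda_sf_s,\qquad\sum_s\lambda_s=\sigma^2 .
\]
Adding an orthonormal basis of $\ker A^*$ completes $\{f_s\}$ to an eigenbasis. The added eigenvalues are zero and do not affect $T^\dagger$, so the sums below run over positive eigenvalues only. The corresponding variables $f_s(W)$ are orthonormal, and they are centered because $\E\xi_i=0$.

Let $\xi_i^L=\sum_{s\le L}\sqrt{\lambda_s}f_s(W_i)v_s$ be the projection of $\xi_i$ onto the span of $\{v_s\}_{s\le L}$. Then $\xi_i^L-\xi_i$ is centered, with second moment $\tau_L^2=\sum_{s>L}\lambda_s$, which tends to zero as $L\to\infty$. Lemma~\ref{lem:perturb} with $p=\xi$ and $q=\xi^L-\xi$ gives, for every $N\ge2$,
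\begin{equation}\label{eq:trunc}
\E|Q_j(\xi^L)-Q_j(\xi)|\le4\tau_L(\tau_L+2\sigma).
\end{equation}
The truncated form is
\begin{equation}\label{eq:fin}
Q_j(\xi^L)=\frac N{N-1}\sum_{s\le L}\lambda_s\bigg[\Big\{\frac1{\sqrt N}\sum_{i\in\cJ^{(j)}}f_s(W_i)\Big\}^2-\frac1N\sum_{i\in\cJ^{(j)}}f_s(W_i)^2\bigg].
\end{equation}
For fixed $L$, the multivariate central limit theorem and the law of large numbers show that it converges in distribution to $\sum_{s\le L}\lambda_s(\chi_s^2-1)$. The omitted tail of this series has expected absolute value at most $2\tau_L^2$. Hence, for every bounded $1$-Lipschitz function $\psi$,
\[
\limsup_{n\to\infty}\big|\E\psi(Q_j(\xi))-\E\psi(T_j^\dagger)\big|\le4\tau_L(\tau_L+2\sigma)+2\tau_L^2 .
\]
Letting $L\to\infty$ shows that $Q_j(\xi)\stackrel{D}{\to}T_j^\dagger$.

The variables $Q_1(\xi),\dots,Q_J(\xi)$ are functions of disjoint folds and so are independent. Thus $nT_J\stackrel{D}{\to}T^\dagger$ by \eqref{eq:rep}. Step~1 and Slutsky's lemma give $n\wh T_J\stackrel{D}{\to}T^\dagger$. \qed

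\begin{remark}\label{rmk:sep}
For non-separable RKHSs, define expectations weakly by $\li\E p,v\ri=\E\li p,v\ri$. The inner products of our random elements remain jointly measurable, since they are built from kernel values by sums, products and integrals. By Fubini's theorem, the calculations in the two lemmas and in Step~1 are unchanged. In Step~2, Bessel's inequality shows that $A$ is still Hilbert--Schmidt, with $\sum_s\lambda_s\le\sigma^2$. Let $\Pi$ be the projection onto the separable space $(\ker A)^\perp$. For each fixed $w$, the vector $\xi(w)-\Pi\xi(w)$ lies in $\ker A$, so it is almost surely orthogonal to $\xi(W)$. Hence $\li\xi_k,\xi_\ell\ri=\li\Pi\xi_k,\Pi\xi_\ell\ri$ almost surely for $k\ne\ell$, and the truncation argument applies with $\Pi\xi$ in place of $\xi$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:boot}}\label{app:boot}

Write $ep$ for the sequence $(e_ip_i)_i$, so that $n\wh T_J^e=\sum_jQ_j(e\wh\xi)$. The multipliers preserve second moments and make all means zero, also conditionally on $\cF_j$. They therefore do not increase $\rho$, and \eqref{eq:plug} and \eqref{eq:trunc} hold for $e\wh\xi$, $e\xi$ and $e\xi^L$. Put
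\[
G_{js}=\frac1{\sqrt N}\sum_{i\in\cJ^{(j)}}e_if_s(W_i),\qquad B_n^L=\sum_{j=1}^J\sum_{s\le L}\lambda_s(G_{js}^2-1).
\]
Apply \eqref{eq:fin} with $e_if_s(W_i)$ in place of $f_s(W_i)$. Since $\E G_{js}^2=1$, the law of large numbers gives $\sum_jQ_j(e\xi^L)-B_n^L=o_p(1)$ for fixed $L$.

Given $\cD$, the vectors $(G_{js})_{s\le L}$, $j\in[J]$, are independent and centered Gaussian. Their covariance matrices have entries $N^{-1}\sum_{i\in\cJ^{(j)}}f_s(W_i)f_{s'}(W_i)$, and converge in probability to the identity. A centered Gaussian law depends continuously on its covariance. So, for every bounded $1$-Lipschitz $\psi$, we have $\E[\psi(B_n^L)\,|\,\cD]\to\E\psi(T^{\dagger,L})$ in probability, where $T^{\dagger,L}$ is $T^\dagger$ with each series truncated at $L$. Combining these facts with bounded convergence,
\[
\limsup_{n\to\infty}\E\Big|\E\big[\psi(n\wh T_J^e)\,\big|\,\cD\big]-\E\psi(T^\dagger)\Big|\le J\big\{4\tau_L(\tau_L+2\sigma)+2\tau_L^2\big\}.
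\]
Letting $L\to\infty$ shows that the left side is zero. Finally, fix a countable convergence-determining family of such functions $\psi$. From any subsequence, a diagonal argument extracts a further subsequence along which the convergence holds almost surely for the whole family. \qed

\end{document}
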